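# Max-laws of large numbers for high dimensional arrays with finite order martingale coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coordinates of an array form a martingale, the largest of $k_n$ sample means can vanish however fast $k_n$ grows. We ask how much of this survives when the martingale property holds only for $r$ coordinates at a time, or only at the level of covariances. The answer is the same for covariances and for every fixed $r\ge2$. For bounded independent observations the worst-case expected maximum has exact order $1\wedge(n^{-1/2}+n^{-1}\log^*k_n)$, where $\log^*$ is the inverse of the tower function. The max-law of large numbers therefore holds throughout the class if and only if $k_n$ is at most a tower of exponentials of height $o(n)$. The same threshold applies under $\tau$-mixing with arbitrarily slow decay. The lower bound rests on a second result: Doob's inequality fails for bounded sequences whose $r$-dimensional marginals are exactly those of a martingale. As an application, Gaussian approximation of the max-statistic has the exact threshold $\log^*k_n=o(\sqrt n)$.

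## 1 Introduction

Consider a zero mean triangular array $\{x_{n,t}:1\le t\le n\}$ with $x_{n,t}=[x_{i,n,t}]_{i=1}^{k_n}$. A *max-weak law of large numbers* (max-WLLN) states that

$$\mathcal M_n:=\max_{1\le i\le k_n}\Big|\frac1n\sum_{t=1}^n x_{i,n,t}\Big|\overset{p}{\to}0 .$$

For bounded independent observations with unrestricted coordinates, the condition on the dimension is $\ln(k_n)=o(n)$. Hill (2025) proposes using dependence across $i$ to enlarge $k_n$. With martingale coordinates, Doob's inequality removes the restriction altogether. With his nearly martingale or mixing coordinates, the best condition obtained is again $\ln(k_n)=o(n)$.

The martingale property restricts the joint law of all $k_n$ coordinates, while a model often supplies only covariances or low dimensional marginals. Call a vector a *martingale of order $r$* if every subvector of at most $r$ coordinates, taken in their natural order, is a martingale. How large can $k_n$ be under this condition? In particular, does some finite order already give a dimension-free law?

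No finite order does, and all orders $r\ge2$ give the same threshold,

$$\log^*k_n=o(n).$$

Here $\log^*k$ is the number of times $\log_2$ must be applied to $k$ to reach a value at most one. Uncorrelated increments across coordinates suffice to reach this threshold, and martingale marginals of any fixed order cannot improve it. Since $\log^*(2^{65536})=5$, covariance information gives the martingale rate $n^{-1/2}$ in any dimension met in practice. Table 1 summarizes the results.

Worst-case bounds for $\mathbb E\mathcal M_n$ without cross-coordinate structure are developed by Basu and Kuchibhotla (2025) and Chang (2026b). The closest work with such structure is Blanchard, Cohen and Kontorovich (2024), on infinite binary sequences. They give a sharp covering number test for a dimension-free law, and the covering numbers in our problem lie just on its divergent side. They also construct two laws with equal moments through order three, only one of which obeys the max-WLLN, and conjecture examples of every order. We obtain examples of every order for $[-1,1]$-valued arrays, with one of the two laws a martingale, and find the dimension at which failure begins. We do not treat the binary case.

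Martingales of order two are the weak martingales of Nelson (1970); see also Berman (1976). Orthogonal increments give a maximal inequality with an unavoidable factor $\ln(k)$ (Rademacher, 1922; Menshov, 1923). Applied to the sample means it yields $\ln(k_n)/\sqrt n$, which is worse than the union bound for bounded data. Narayanan (2018) shows that the factor persists for pairwise independent increments but disappears under four-wise independence. Thus independence of a finite order recovers Kolmogorov's inequality. We show that the corresponding statement for martingales and Doob's inequality is false.

The upper bound applies the Rademacher–Menshov inequality to single observations on a rapidly refining sequence of grids. Each refinement costs only $O(1/n)$. The lower bound borrows two ideas. One is that a retraced path is invisible to iterated integrals (Hambly and Lyons, 2010). We use their discrete analogue, the Magnus (1935) expansion, cf. Diehl, Ebrahimi-Fard and Tapia (2020), where the cancellation is only approximate. The other is that increasing random times can have nearly indistinguishable subsets (Jakobsen, 2015). Most of our work goes into turning these two approximations into exact equality of marginals.

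Section 2 contains the main results, Section 3 the application, and Section 4 concludes. Proofs are in the Appendix.

We write $|x|_\infty=\max_i|x_i|$. For random vectors, $y\sim_r z$ means that $y$ and $z$ have the same law on every set of at most $r$ coordinates. If $y$ is a martingale and $y\sim_rz$, then $z$ is a martingale of order $r$. The constant $K>0$ may vary between appearances. It depends at most on $r$ and on the exponent $H$ below, as do the constants implicit in $\asymp$.

## 2 High dimensional maximal inequalities and LLN's

All observations have mean zero.

### 2.1 Uncorrelated increments

**Assumption 1.** For some $H\in(0,1]$ and each $n$ there are $V_n\ge1$ and $0\le v_1\le\dots\le v_{k_n}\le V_n$, which may depend on $n$, such that

$$\frac1n\sum_{t=1}^n\mathbb E(x_{j,n,t}-x_{i,n,t})^2\le(v_j-v_i)^{2H}\qquad\text{for all } i\le j .$$

The leading case is that of *uncorrelated increments*: $\mathbb E[x_{i,n,t}(x_{j,n,t}-x_{i,n,t})]=0$ for $i\le j$. It includes every square integrable martingale of order two. Assumption 1 then holds with $H=1/2$ and $v_i=n^{-1}\sum_t\mathbb Ex_{i,n,t}^2$, so $V_n=1$ suffices when $|x_{n,t}|_\infty\le1$. Define

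$$\mathcal D_H(k):=\begin{cases}\ln\ln(16k)&\text{if }H<1/2,\\ \log^*k&\text{if }H=1/2,\\ 1&\text{if }H>1/2.\end{cases}$$

**Lemma 2.1.** *Let Assumption 1 hold, with $x_{n,t}$ independent over $t$ and $|x_{n,t}|_\infty\le1$. Then*

$$\mathbb E\mathcal M_n\le K\Big(\sqrt{\frac{\ln(2V_n)}{n}}+\frac{\mathcal D_H(k_n)}{n}\Big).$$

**Remark 2.1.** The case $H>1/2$ is the classical range of Kolmogorov's continuity criterion (cf. Hahn, 1977). It is included for comparison.

For serial dependence we use the $\tau$-coefficient of Dedecker and Prieur (2004), applied to whole vectors. Let $\mathcal F_{n,t}=\sigma(x_{n,s}:s\le t)$. For a block $X=(x_{n,s},\dots,x_{n,s+l-1})$ put

$$\tau(\mathcal F_{n,t},X):=\mathbb E\sup_f\big|\mathbb E[f(X)\mid\mathcal F_{n,t}]-\mathbb Ef(X)\big| .$$

Here $f$ ranges over the $1$-Lipschitz functions for the sum of the $l$ sup-norm distances, and a regular conditional law is used. Let $\tau_n(q)$ be the largest value of $\tau(\mathcal F_{n,t},X)/l$ over blocks in the sample with $s\ge t+q$, or zero if there are none. Finally, let $e_n(b):=n^{-1}\sum_t\mathbb E(|x_{n,t}|_\infty-b)^+$.

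**Theorem 2.2 (max-WLLN: $\tau$-mixing over $t$, increment bounds over $i$).** *Under Assumption 1, for all $b\ge1$ and integers $1\le q\le n$,*

$$\mathbb E\mathcal M_n\le Kb\Big(\sqrt{\frac{q\ln(2V_n)}{n}}+\frac{q\,\mathcal D_H(k_n)}{n}\Big)+\tau_n(q)+2e_n(b).$$

*Suppose also that $\lim_{q\to\infty}\limsup_n\tau_n(q)=0$, $\lim_{b\to\infty}\limsup_ne_n(b)=0$ and $\ln(V_n)=o(n)$. Then $\mathbb E\mathcal M_n\to0$ whenever $\mathcal D_H(k_n)=o(n)$.*

**Remark 2.2.** Neither stationarity nor a mixing rate is required. Physical dependence in sup-norm is also covered. If $x_{n,t}=g_{n,t}(\epsilon_t,\epsilon_{t-1},\dots)$ for iid $\epsilon_t$, and $x'_{n,t}(m)$ results from resampling $\epsilon_{t-m}$, then coupling the past gives $\tau_n(q)\le\sum_{m\ge q}\max_t\mathbb E|x_{n,t}-x'_{n,t}(m)|_\infty$.

**EXAMPLE 1 (Forecast revisions).** Let $x_{i,n,t}$ be the $i$th update of a probability forecast for event $t$, centered at its mean. The weak efficiency condition of Nordhaus (1987) makes each revision uncorrelated with earlier forecasts. For independent events, Lemma 2.1 gives $\mathbb E\mathcal M_n\le K(n^{-1/2}+n^{-1}\log^*k_n)$. The forecasts need not be conditional expectations.

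**EXAMPLE 2 (Autoregressive correlations).** Suppose $\mathbb Ex_{i,n,t}x_{j,n,t}=\varrho_n^{|i-j|}$ with $\varrho_n\in[0,1]$, the pattern in Hill's (2025) Gaussian example. Assumption 1 holds with $H=1/2$ and $v_i=2(1-\varrho_n)i$. Under the mixing and envelope conditions of Theorem 2.2, it suffices that $\ln(1+k_n(1-\varrho_n))+\log^*k_n=o(n)$.

### 2.2 Finite order martingale coordinates

We first construct a vector that almost always reaches $1/2$, although any $r$ of its coordinates are distributed as those of a martingale that almost never moves.

**Lemma 2.3.** *Fix $r\ge1$. For every $\eta\in(0,1)$ there are an integer $m$ with $\log^*m\le\log^*(1/\eta)+K$ and random vectors $y,z\in[-1,1]^m$ such that $y$ is a zero mean martingale, $y\sim_rz$, and*

$$\mathbb P(y\ne0)\le\eta,\qquad \mathbb P\Big(\max_iz_i\ge\tfrac12\ \text{ and }\ z_m=0\Big)\ge1-\eta .$$

**Remark 2.3.** Since $\mathbb E|z_m|^p\le\eta$ for all $p>0$, Doob's inequalities fail at every finite order, whatever the constant. The martingale convergence theorem fails too. Concatenate the vectors obtained for $\eta=\epsilon2^{-1},\epsilon2^{-2},\dots$ as in the proof of Theorem 2.4. The result is a bounded martingale of order $r$ that diverges with probability at least $1-\epsilon$.

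**Remark 2.4.** The mixing and envelope conditions of Theorem 2.2 cannot be replaced by coordinate-wise ones. First take $x_{n,t}=z$ for all $t$, with $\eta=e^{-n}$. Each coordinate then has $\tau$-coefficients at most $2e^{-n}$. Next take iid copies of $nz$, with $\eta=e^{-n^2}$. Then $\mathbb E\exp(x_{i,n,t}^2)\le2$, and with probability at least $1-n\eta$ the other observations vanish where the first one peaks. In both cases $\mathbb P(\mathcal M_n\ge1/2)\to1$, although $\log^*k_n\le\log^*n+K$.

Nesting copies of $z$ at $d$ scales lets many independent observations peak at the same coordinate.

**Theorem 2.4 (lower bound: iid over $t$, order $r$ martingale over $i$).** *For each $r\ge2$ there is a constant $A_r$ with the following property. If $1\le d\le n$ and $\log^*k\ge\log^*n+A_rd$, there are $Y,Z\in[-1,1]^k$ such that $Y$ is a zero mean martingale, $Y\sim_rZ$, $\mathbb P(Y\ne0)\le n^{-2}$, and iid copies $Z_t$ of $Z$ satisfy*

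$$\mathbb P\Big(\max_{1\le i\le k}\sum_{t=1}^nZ_{i,t}\ge\frac d4\Big)\ge1-\frac{15}{d}-\frac1n .$$

### 2.3 Exact rates

**Theorem 2.5 (max-WLLN: exact rates and threshold).** *Consider observations in $[-1,1]^k$.*

*a. Let $1\le V\le k$. Over independent observations satisfying Assumption 1 with $V_n=V$,*

$$\sup\mathbb E\mathcal M_n\asymp1\wedge\Big(\sqrt{\frac{\ln(2V)}{n}}+\frac{\mathcal D_H(k)}{n}\Big).$$

*b. Let $r\ge2$. Over iid martingales of order $r$,*

$$\sup\mathbb E\mathcal M_n\asymp1\wedge\Big(\frac1{\sqrt n}+\frac{\log^*k}{n}\Big).$$

*The same holds over independent observations with uncorrelated increments.*

*c. For either class in (b), $\mathcal M_n\overset p\to0$ for every array in the class if and only if $\log^*k_n=o(n)$.*

**Remark 2.5.** Independent arrays are $\tau$-mixing, so the condition $\mathcal D_H(k_n)=o(n)$ in Theorem 2.2 cannot be weakened for any $H$.

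## 3 Application: Gaussian approximation of a max-statistic

Tests of a high dimensional mean commonly compare $\sqrt n\mathcal M_n$ with a Gaussian maximum. Results for unrestricted covariances require $\ln(k_n)$ to be at most a power of $n$ (Chernozhukov, Chetverikov and Kato, 2013; Chernozhukov, Chetverikov, Kato and Koike, 2026).

Let the observations be independent with uncorrelated increments, and put $v_i=n^{-1}\sum_t\mathbb Ex_{i,n,t}^2$. The matching Gaussian vector is $[\mathcal B(v_i)]_{i=1}^{k_n}$, where $\mathcal B$ is standard Brownian motion. Define the Wasserstein distance

$$\Delta_n:=\sup_{f\ 1\text{-Lipschitz}}\Big|\mathbb Ef(\sqrt n\mathcal M_n)-\mathbb Ef\Big(\max_{i\le k_n}|\mathcal B(v_i)|\Big)\Big| .$$

**Theorem 3.1.** *Consider independent observations in $[-1,1]^{k_n}$ with uncorrelated increments.*

*a. If $\log^*k_n=o(\sqrt n)$, then $\Delta_n\to0$.*

*b. Otherwise, for every $r\ge2$ there is an iid array of order $r$ martingales, with all coordinate variances at least $1/4$, for which $\limsup_n\Delta_n>0$.*

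**Remark 3.1.** If the $v_i$ become dense in $[0,v]$ and $v_{k_n}\to v>0$, then (a) gives $\sqrt{n/v}\,\mathcal M_n\overset d\to\sup_{0\le u\le1}|\mathcal B(u)|$. Classical critical values then apply.

## 4 Conclusion

Uncorrelated increments across coordinates raise the feasible dimension from an exponential in $n$ to a tower of height $o(n)$. Martingale marginals of any fixed order raise it no further, so a dimension-free law needs the martingale property at unbounded order.

Three questions remain open: $(i)$ the threshold when $r$ grows with $n$; $(ii)$ the exact rate under a given mixing decay, where we determine only the threshold; and $(iii)$ the analogue of $\mathcal D_H(k)$ for an arbitrary covariance matrix.

## A Appendix

### A.1 Technical proofs

We drop $n$ from array subscripts and write $S_i=\sum_tx_{i,t}$. The bounded differences and Bernstein maximal inequalities are used in their standard forms (Boucheron, Lugosi and Massart, 2013). We also use the fact that a mixture of martingale laws is a martingale law.

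**Proof of Lemma 2.1.**

*Step 1 (reduction to $V=1$).* Group the coordinates by $\lfloor v_i\rfloor$, giving at most $2V$ groups. Let $\xi_g$ be the maximum of $|S_i|$ over group $g$. Changing one observation moves $\xi_g$ by at most $2$, so $\mathbb E\exp\{\lambda(\xi_g-\mathbb E\xi_g)\}\le e^{n\lambda^2/2}$. Hence

$$\mathbb E\max_g\xi_g\le\max_g\mathbb E\xi_g+\sqrt{2n\ln(2V)} .$$

We may therefore assume that all $v_i\in[0,1]$.

*Step 2 (oscillation of one observation).* A *cell of level $l$* is a nonempty set $\{i:\lfloor2^lv_i\rfloor=c\}$. There are at most $2^{l+1}$ such cells. Let $[i]_l$ be the least member of the cell containing $i$, and use the norm $\langle\xi\rangle=(n^{-1}\sum_t\mathbb E\xi_t^2)^{1/2}$. We claim that if $J$ lies in one cell of level $l$ and $|J|\le m$ with $m\ge2$, then

$$\Big\langle\max_{i,j\in J}|x_i-x_j|\Big\rangle\le K\phi(m)2^{-Hl},\tag{A.1}$$

where $\phi(m)$ is $m^{1/2-H}$, $\log_2m$ or $1$ according as $H<1/2$, $H=1/2$ or $H>1/2$.

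For $H\le1/2$ this is the Rademacher–Menshov argument. List $J$ as $i_0<i_1<\cdots$. For each integer $0\le a\le\log_2m$ there are at most $m2^{-a}$ increments $x_{i_{(c+1)2^a}}-x_{i_{c2^a}}$. By concavity their squared norms sum to at most $(m2^{-a})^{1-2H}2^{-2Hl}$. Each $x_{i_c}-x_{i_0}$ is a sum of at most one increment for each $a$. Summing the square roots over $a$ gives (A.1).

For $H>1/2$, use the links $x_{[i]_a}-x_{[i]_{a-1}}$ with $a>l$. For each $a$ there are at most $2^{a-l}$ of them, each of norm at most $2^{-H(a-1)}$. Also $x_{[i]_a}=x_i$ a.s. for large $a$. Since $\sum_{a>l}2^{(a-l)/2-H(a-1)}\le K2^{-Hl}$, (A.1) follows.

*Step 3 (fine scales).* In the same three cases let $g(l)$ be $\lfloor Hl\rfloor$, $\lfloor2^{l/4}\rfloor$ or $\infty$, so that $\phi(2^{g(l)})\le2^{Hl/2}$. Put $l_0=\lceil K_0\ln(2n)\rceil$ for a large constant $K_0$, and $l_{s+1}=l_s+g(l_s)$. Let $s^*$ be the first $s$ with $2^{g(l_s)}\ge k$.

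If $H<1/2$ then $l_{s+1}\ge(1+H/2)l_s$. If $H=1/2$ then $l_{s+1}/8\ge2^{l_s/8}$. If $H>1/2$ then $s^*=0$. In all cases $s^*\le K\mathcal D_H(k)$.

Let $J_s=\{[i]_{l_s}:i\le k\}$ for $s\le s^*$, and $J_{s^*+1}=\{1,\dots,k\}$. These sets increase with $s$. Fix $s\le s^*$ and write $l=l_s$. Each cell $C$ of level $l$ contains at most $2^{g(l)}$ members of $J_{s+1}$. Define

$$\Omega_{C,t}=\max_{i,j\in C\cap J_{s+1}}|x_{i,t}-x_{j,t}|\in[0,2].$$

By (A.1), and by taking $K_0$ large,

$$\sum_t\mathbb E\Omega_{C,t}\le Kn2^{-Hl/2}\le2^{-Hl/4}.$$

Choose $\lambda$ with $e^{2\lambda}=2^{Hl/4}$. Since $e^{\lambda u}\le1+e^{2\lambda}u/2$ on $[0,2]$, independence gives $\mathbb E\exp\{\lambda\sum_t\Omega_{C,t}\}\le e$. Jensen's inequality then yields

$$\mathbb E\max_C\sum_t\Omega_{C,t}\le\frac{(l+1)\ln2+1}{\lambda}\le K .$$

This controls the change in $S_i$ between $J_s$ and $J_{s+1}$. Summing over $s$ gives $\mathbb E\max_i|S_i-S_{[i]_{l_0}}|\le K(s^*+1)$.

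*Step 4 (coarse scales).* For $a\ge1$ there are at most $2^{a+1}$ sums $S_{[i]_a}-S_{[i]_{a-1}}$. Each has summands bounded by $2$ and variance at most $n2^{-2H(a-1)}$. Bernstein's inequality bounds their expected largest modulus by $K(\sqrt{na}\,2^{-Ha}+a)$. Thus, for $0\le l\le l_0$,

$$\mathbb E\max_i|S_i-S_{[i]_l}|\le K\Big(\sqrt n\sum_{a>l}\sqrt a\,2^{-Ha}+\ln^2(2n)+\mathcal D_H(k)\Big).\tag{A.2}$$

Take $l=0$ and use $\mathbb E\max_i|S_{[i]_0}|\le2\sqrt n$. QED.

**Proof of Theorem 2.2.** Let $\tilde x_t$ be $x_t$ with each coordinate clipped to $[-b,b]$. Replacing $x_t$ by $\tilde x_t-\mathbb E\tilde x_t$ changes $\mathbb E\mathcal M_n$ by at most $2e_n(b)$. It does not increase the mean square of any increment across coordinates.

Cut the sample into $n'=\lceil n/q\rceil$ consecutive blocks of length $q$, the last possibly shorter. Treat odd and even blocks separately. The sup-norm of the clipped and centered sum over one parity class is $1$-Lipschitz in each block. Replace the blocks by independent copies, working from last to first. Conditioning on the earlier blocks and the later copies shows that each replacement changes the expectation by at most $\tau_n(q)$ times the block length. The total over both classes is at most $n\tau_n(q)$.

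In one class, divide the now independent block sums by $2bq$ and pad with zeros to obtain $n'$ vectors $\xi_a\in[-1,1]^k$. By Cauchy–Schwarz,

$$\frac1{n'}\sum_a\mathbb E(\xi_{j,a}-\xi_{i,a})^2\le\frac1{4b^2qn'}\sum_t\mathbb E(x_{j,t}-x_{i,t})^2\le(v_j-v_i)^{2H}.$$

Lemma 2.1 and $n'\le2n/q$ give the stated inequality. For the last claim let $n\to\infty$, and then $q,b\to\infty$. QED.

Lemma 2.3 requires two auxiliary results. The first concerns the order in which a path takes its steps, and the second the times at which it takes them.

*Walks.* Fix a large integer $B$ and put $N=B^4$. Give state $h\in\{0,\dots,N\}$ the value $h/(2N)$. A *walk* $w=(h_0,\dots,h_{|w|})$ moves between neighboring states. Its possible steps are $u_h=(h-1,h)$ and $d_h=(h,h-1)$, and $1_h$ denotes the walk of length zero at $h$. A *combination* is a finitely supported signed measure on walks with given endpoints. We identify a walk with its point mass and multiply combinations by concatenation.

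Attach a noncommuting variable $X_e$ to each step $e$. For a walk with steps $e_1,e_2,\dots$, let

$$\Phi(w)=(1+X_{e_1})(1+X_{e_2})\cdots,$$

with terms of degree above $r$ discarded, and extend $\Phi$ linearly. The coefficients of $\Phi(w)$ count the subsequences of at most $r$ steps of $w$.

Write $\sigma\equiv\sigma'$ if the two combinations have the same endpoints and $\Phi(\sigma)=\Phi(\sigma')$. This relation respects sums and products. The constant term of $\Phi(\sigma)$ is the total mass of $\sigma$. Hence a product containing $r+1$ factors of mass zero is equivalent to $0$.

*Games.* A *game* is a finitely valued martingale $y_0,y_1,\dots$ in $[-1,1]$, with a bounded stopping time $\zeta$ after which it is constant. Its *length* is $\max\zeta$. It *traces* $w$ if $\zeta=|w|$ and $y_a=h_a/(2N)$ for all $a\le|w|$. A nonnegative combination $\mu$ is *fair* if some game, started at the value of its initial state, traces each $w$ with probability at least $\mu(w)$. We write

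$$\|\sigma\|\le c\quad\text{if}\quad\sigma\equiv\sigma'\ \text{ and }\ |\sigma'|\le c\mu\ \text{ for some }\sigma'\text{ and some fair }\mu .$$

Mixtures of fair combinations are fair, so these bounds are subadditive. Products are fair as well: play the first game and, if it halts at the required state, continue with an independent copy of the second. So the bounds are submultiplicative. The game length is the maximum of the two lengths for a sum, and at most their total for a product.

A game can *force* any step with success probability at least $1-1/N$. To force $u_h$, move either to state $h$ or to the value $-1$. To force $d_h$, move either to state $h-1$ or to the value $1$. In each case choose the probabilities to preserve the mean. Consequently

$$(1-1/N)^{|w|}\,w\ \text{ is fair for every walk }w.\tag{A.3}$$

**Lemma A.1.** *For $B\ge K$, the spike $s=u_1\cdots u_Nd_N\cdots d_1$ satisfies $\|s-1_0\|\le K/B$, with a game of length at most $KN^2$.*

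**Proof.**

*Step 1 (interpolation).* Let $g$ be a combination from $h$ to $h$ of mass one. We claim that

$$\|g\|\le1+K/N\quad\text{implies}\quad\|g-1_h\|\le K'/N,\tag{A.4}$$

where $K'$ depends only on $K$ and $r$, and the game length is multiplied by at most $rN$.

Indeed, $g^p\equiv\sum_{j\le r}\binom pj(g-1_h)^j$ is a polynomial in $p$ of degree at most $r$. Let $P_0,\dots,P_r$ be the Lagrange basis for the nodes $0,\dots,r$. Interpolating at $p=0,N,\dots,rN$ gives

$$g-1_h\equiv\sum_{j=0}^r\{P_j(1/N)-P_j(0)\}\,g^{jN}.$$

The coefficients are $O(1/N)$ and $\|g^{jN}\|\le e^{Kr}$. This proves (A.4). With (A.3) it follows that $\|u_hd_h-1_{h-1}\|\le K/N$, with length at most $KN$.

*Step 2 (linearization).* Put

$$\bar u_h=d_h\sum_{j=0}^r(1_{h-1}-u_hd_h)^j .$$

Telescoping gives $u_h\bar u_h\equiv1_{h-1}$ and $\bar u_hu_h\equiv1_h$. Step 1 gives $\|\bar u_h\|\le1+K/N$. Therefore $p_h=u_1\cdots u_h$ and $\bar p_h=\bar u_h\cdots\bar u_1$ satisfy $\|p_h\|,\|\bar p_h\|\le K$, with length at most $KN^2$. Set $p_0=\bar p_0=1_0$.

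For $\sigma$ from $h$ to $h'$, define $\sigma^\circ=p_h\sigma\bar p_{h'}$, a combination from $0$ to $0$. This operation preserves mass, multiplies bounds by at most $K$, and satisfies $(\sigma\sigma')^\circ\equiv\sigma^\circ\sigma'^\circ$. With $\lambda_h=(u_hd_h-1_{h-1})^\circ$ we have

$$1_h^\circ\equiv u_h^\circ\equiv1_0,\qquad d_h^\circ\equiv1_0+\lambda_h,\qquad\|\lambda_h\|\le K/N .$$

So $w^\circ$ is equivalent to the ordered product of the factors $1_0+\lambda_h$ over the down steps of $w$. Let $n_h(w)$ count the steps $d_h$ in $w$, and put

$$R(w)=w^\circ-1_0-\sum_hn_h(w)\lambda_h .$$

Expanding the product and discarding terms with more than $r$ factors $\lambda_h$ gives

$$\|R(w)\|\le K(|w|/N)^2\qquad\text{for }|w|\le N.\tag{A.5}$$

*Step 3 (cancellation in a block).* Fix $b\in\{0,B,\dots,N-B\}$. We show that

$$\Big\|\sum_{h=b+1}^{b+B}\lambda_h\Big\|\le K/N,\tag{A.6}$$

which improves on the triangle inequality by a factor $B$.

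Let $W$ be simple random walk on the path graph $\{b,\dots,b+B\}$, run from $b$ until its first return. The stationary measure is proportional to degree, so $\mathbb En_h(W)=1$ for $b<h\le b+B$. From any state the walk hits $b$ within $2B^2$ steps with probability at least $1/2$. Hence $\mathbb E|W|^2\le KB^4=KN$.

Consider the game that tosses a fair coin at interior states and forces the inward step at $b$ and at $b+B$. It halts on returning to $b$, on a failed forced step, or after $N$ moves. It traces an excursion $w$ with probability

$$\mu(w)=\mathbb P(W=w)(1-\kappa(w)),$$

where $\kappa(w)=1$ if $|w|>N$, and $0\le\kappa(w)\le(1+n_{b+B}(w))/N$ otherwise. In both cases $\kappa(w)\le|w|/N$. Therefore

$$\mathbb E\kappa(W)\le\frac2N+\frac{\mathbb E|W|^2}{N^2}\le\frac KN,\qquad\mathbb E[\kappa(W)|W|]\le K .$$

The fair combination $\mu$ thus has mass $\rho\ge1-K/N$. Applying (A.4) to $\mu/\rho$ gives $\|\mu-\rho1_b\|\le K/N$, with length at most $rN^2$. By the definition of $R$,

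$$\sum_{h=b+1}^{b+B}\lambda_h\equiv(\mu-\rho1_b)^\circ-\sum_w\mu(w)R(w)+\sum_h\mathbb E[\kappa(W)n_h(W)]\lambda_h .$$

The three terms have bounds $K/N$, $K\mathbb E|W|^2/N^2$ and $K\mathbb E[\kappa(W)|W|]/N$. Each is at most $K/N$, which proves (A.6).

*Step 4 (the spike).* Put $\beta_b=(d_{b+B}\cdots d_{b+1})^\circ-1_0$. It has mass zero, and (A.5) and (A.6) give $\|\beta_b\|\le K/N$. Now $s=s^\circ$ is equivalent to the ordered product of the $N/B$ factors $1_0+\beta_b$. Expanding,

$$\|s-1_0\|\le\sum_{j=1}^r\Big(\frac NB\cdot\frac KN\Big)^j\le\frac KB .$$

Each retained term is a product of boundedly many factors with game length at most $KN^2$. This gives the length bound. QED.

Let $\mathcal T$ be the set of weakly increasing $T=(T_1,\dots,T_L)$ in $\{0,\dots,m\}^L$. For $A\subseteq\{1,\dots,L\}$, let $T_A$ be the corresponding subvector. The next result is a variant of Jakobsen (2015) in which exact equality is obtained by allowing a small signed correction.

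**Lemma A.2.** *Let $L\ge r$ and $\epsilon\in(0,1)$. For some $m$ with $\log^*m\le\log^*(L/\epsilon)+K$, there is a signed measure $\pi=\pi_0+\pi_1$ on $\mathcal T$ such that:*

*a. $\pi_0$ is a probability measure on strictly increasing sequences, and $|\pi_1|(\mathcal T)\le\epsilon$;*

*b. for $|A|\le r$, the image of $\pi$ under $T\mapsto T_A$ depends only on $|A|$.*

**Proof.** Call $G:\mathcal T\to\mathbb R$ *balanced of order $j$* if

$$G(T)=\sum_{|A|\le j}g_A(T_A),\qquad\text{with }\sum_{|A|=i}g_A=0\text{ for each }0\le i\le j .$$

Here $g_A$ is a function on weakly increasing $|A|$-tuples. Property (b) holds if $\pi$ integrates every balanced function of order $r$ to zero.

*Step 1 (bounded components).* We show that if $G$ is balanced of order $r$ and $|G|\le1$, then the $g_A$ can be chosen with $|g_A|\le M:=(4L)^{r^2}$.

Let $G$ be balanced of order $j\ge1$. Take $A=\{a_1<\dots<a_j\}$ and $t=(t_1\le\dots\le t_j)$. Set $t_0=0$, $a_0=0$ and $a_{j+1}=L+1$. For $E\subseteq\{1,\dots,j\}$, let $t^E_i=t_{i-1}$ if $i\in E$ and $t_i^E=t_i$ otherwise. Extend $t^E$ to $T^E\in\mathcal T$ by placing it on $A$, and placing $t_i$ at all positions strictly between $a_i$ and $a_{i+1}$. Then

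$$\tilde g_A(t):=\sum_E(-1)^{|E|}g_A(t^E)=\sum_E(-1)^{|E|}G(T^E).$$

The equality holds because every other component of $G$ omits some $a_i$, and so cancels when $i$ is added to or removed from $E$. Thus $|\tilde g_A|\le2^j\sup|G|$. Also $\sum_{|A|=j}\tilde g_A=0$.

If $E\ne\emptyset$, then $t^E$ does not involve $t_{\max E}$. So $g_A(t^E)$ is a function of $j-1$ variables, and these functions sum to zero over $|A|=j$. It follows that $G-\sum_{|A|=j}\tilde g_A(T_A)$ is balanced of order $j-1$. Its supremum norm is at most $(1+(2L)^j)\sup|G|$. Iterating down to order zero, where the only balanced function is $0$, proves the claim.

*Step 2 (Ramsey's theorem).* We use the bound of Erdős and Rado (1952). Any coloring of the $r$-subsets of $\{1,\dots,m\}$ with $c$ colors has a homogeneous set of size $j$, once $m$ exceeds a tower of exponentials with top entry $c+j$ and height depending only on $r$.

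Let $G$ and $g_A$ be as in Step 1, and put $M_0=(L+1)^r$. Color $t_1<\dots<t_r$ by the integers

$$\lfloor M_0\,g_A(t_1,\dots,t_{|A|})/\epsilon\rfloor,\qquad1\le|A|\le r .$$

There are at most $(2MM_0/\epsilon+2)^{M_0}$ colors. So an $m$ of the stated size, not depending on $G$, yields a homogeneous set of size $L+r$. Let $T$ list its first $L$ members. Each $T_A$ with $|A|\le r$ is an initial segment of an $r$-subset of this set, and hence

$$|g_A(T_A)-g_A(T_1,\dots,T_{|A|})|\le\epsilon/M_0 .$$

Summing over $A$ and using balance gives $|G(T)|\le\epsilon$.

*Step 3 (duality).* The balanced functions of order $r$ with $|G|\le1$ form a compact, convex, symmetric set. By Step 2 and the minimax theorem, some probability measure $\pi_0$ on strictly increasing sequences satisfies $|\int G\,d\pi_0|\le\epsilon$ for all of them. By Hahn–Banach, $G\mapsto-\int G\,d\pi_0$ extends to all functions on $\mathcal T$ with norm at most $\epsilon$. This extension is $\pi_1$. QED.

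**Proof of Lemma 2.3.** Take $B=\lceil K_1/\eta\rceil$ for a large constant $K_1$. Lemma A.1 gives a combination $\sigma$ and a fair $\mu$ with

$$\nu:=s-1_0-\sigma\equiv0,\qquad|\sigma|\le(K/B)\mu .$$

Let $L\le KN^2$ be at least $r$, $2N$ and the length of the game. Take $\pi$ from Lemma A.2 with $\epsilon=1/B$. We index coordinates by $0,\dots,m$. Since $L/\epsilon\le K\eta^{-9}$, their number has the required size.

Given $T\in\mathcal T$, turn a sequence $y_0,\dots,y_L$ into the vector

$$x_i=y_{\#\{a:\,T_a\le i\}},\qquad0\le i\le m .$$

For a walk we use its values, held constant after its last step. For a combination $\sigma'$ and a signed measure $\pi'$ on $\mathcal T$, let $[\sigma',\pi']$ be the image of $\sigma'\otimes\pi'$ under this map.

We first show that $[\nu,\pi]$ has zero marginals on every set of at most $r$ coordinates. For a walk $w$ from $0$ with steps $e_a$, and any function $f$,

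$$f(x_i)=f(0)+\sum_{a\le|w|}\Delta f(e_a)\,\mathbf 1\{T_a\le i\},$$

where $\Delta f(e)$ is the change in $f$ along $e$. Multiply $r$ such expressions and group terms by the set $A$ of step indices that appear. This gives

$$\prod_{j=1}^rf_j(x_{i_j})=\sum_{A\subseteq\{1,\dots,|w|\},\ |A|\le r}\psi_{|A|}(e_A,T_A),$$

with $\psi_0,\dots,\psi_r$ determined by the $f_j$ and $i_j$. By Lemma A.2.b, the $\pi$-integral of each term depends only on $e_A$. The integral of the product is therefore a linear function of $\Phi(w)$. Since $\Phi(\nu)=0$, the claim follows.

Now write

$$[\nu,\pi]=[s,\pi_0]-\delta_0+\mathcal R,\qquad\mathcal R=[s-1_0,\pi_1]-[\sigma,\pi],$$

where $\delta_0$ is the point mass at the zero vector. A game started at $0$ and timed by an independent $T$ is a zero mean martingale in $i$. So if $\mu'$ is fair from $0$ with length at most $L$, and $\pi'$ is a probability measure, then $[\mu',\pi']$ is dominated by a zero mean martingale law.

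By (A.3), $s$ and $1_0$ are bounded multiples of fair combinations. Using $|\pi_1|(\mathcal T)\le1/B$, $|\pi|(\mathcal T)\le2$ and the bound on $\sigma$, and mixing the dominating laws, we obtain

$$|\mathcal R|\le(K/B)Q\le\eta Q$$

for the law $Q$ of a zero mean martingale with values in $[-1,1]$. Give $y$ and $z$ the respective laws

$$\frac{\delta_0+\eta Q}{1+\eta}\qquad\text{and}\qquad\frac{[s,\pi_0]+\mathcal R+\eta Q}{1+\eta}.$$

Both are nonnegative, and they differ by $[\nu,\pi]/(1+\eta)$. So both have mass one and $y\sim_rz$. The first is a zero mean martingale law with $\mathbb P(y\ne0)\le\eta$. The second dominates $[s,\pi_0]/(1+\eta)$. Under $[s,\pi_0]$ the times are strictly increasing, so $x_{T_N}=1/2$ and $x_m=0$. QED.

**Proof of Theorem 2.4.** We may assume $d\ge16$, since otherwise $Y=Z=0$ suffices.

*Step 1 (concatenation).* Take independent blocks $z^1,z^2,\dots$ from Lemma 2.3, applied with order $r+1$. List their coordinates in succession until a block ends at a nonzero value, and repeat that value thereafter. Do the same with the corresponding blocks $y^1,y^2,\dots$.

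The second sequence is a zero mean martingale, because a new block starts only from zero. The block endpoints have the same joint law in both constructions. Given the endpoints, the blocks are independent and corresponding blocks have equal $r$-dimensional marginals. So the two concatenations are related by $\sim_r$.

*Step 2 (nesting).* Put $N_1=1$. For $\ell=1,\dots,d$, let $m_\ell$ be the dimension given by Lemma 2.3 for $\eta_\ell=1/(n^2N_\ell)$, and put $N_{\ell+1}=N_\ell m_\ell$. Then

$$\log^*(n^2N_{\ell+1})\le\log^*(n^2N_\ell)+K,$$

so $N_{d+1}\le k$ if $A_r$ is large. Index the coordinates by $(i_1,\dots,i_d)\in\prod_\ell\{1,\dots,m_\ell\}$ in lexicographic order. Repeat the last coordinate to reach dimension $k$.

A vector of *type $\ell$* concatenates $N_\ell$ blocks with parameter $\eta_\ell$. The digits $(i_1,\dots,i_{\ell-1})$ select the block, $i_\ell$ selects the position in it, and later digits are ignored. Define $Y$ from $y$-blocks and $Z$ from $z$-blocks, with the type uniform on $\{1,\dots,d\}$. Given the type, $Y$ is a zero mean martingale, $Y\sim_rZ$, and $\mathbb P(Y\ne0)\le N_\ell\eta_\ell=n^{-2}$. These properties pass to the mixture.

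*Step 3 (aligning the peaks).* Condition on the types of $Z_1,\dots,Z_n$. Call the first observation of each type its *leader*, and let $\Lambda$ be the number of leaders. For each leader, with probability at least $1-n^{-2}$, every block reaches $1/2$ and ends at zero.

Choose $I_1,\dots,I_d$ in turn. Let $I_\ell$ be the first position in block $(I_1,\dots,I_{\ell-1})$ at which the leader of type $\ell$ is at least $1/2$. Set $I_\ell=1$ if there is no such leader or position. The coordinate $I$ depends only on the leaders, so each other observation vanishes at $I$ with probability at least $1-n^{-2}$. Hence $\sum_tZ_{I,t}\ge\Lambda/2$ with probability at least $1-1/n$.

Finally, $\mathbb E\Lambda\ge(1-e^{-1})d$ because $n\ge d$. The indicators that the types occur are negatively correlated, so $\operatorname{var}(\Lambda)\le d/4$. Chebyshev's inequality gives $\mathbb P(\Lambda<d/2)\le15/d$. QED.

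**Proof of Theorem 2.5.** Lemma 2.1 gives all the upper bounds. Setting every coordinate equal to one random sign gives a lower bound of order $n^{-1/2}$ in every class.

**Claim (b).** This already suffices if $n<60$ or $\log^*k\le2\log^*n+120A_r$. Otherwise apply Theorem 2.4 with $d=n\wedge\lfloor\log^*k/(2A_r)\rfloor\ge60$ to obtain $\mathbb E\mathcal M_n\ge d/(8n)$. This example has uncorrelated increments, so it serves for both classes.

**Claim (c).** This follows from (b) because $\mathcal M_n\le1$.

**Claim (a).** It suffices to attain each term separately. For the first, take $\lfloor V\rfloor$ independent coordinates uniform on $\{\pm1/2\}$, with $v_i=i-1$, and repeat the last coordinate. The expected largest modulus of $m$ independent Rademacher averages is at least a constant multiple of $1\wedge\sqrt{\ln(2m)/n}$ (see Chang, 2026a, Theorem 2.1).

The second term is dominated by the first when $H>1/2$, and (b) covers $H=1/2$. Let $H<1/2$ and $\gamma=1/(2H)>1$. Choose an integer $c$ with $c(\gamma-1)\ge\gamma+2$. Use the index set from the preceding proof, now with $m_\ell=(2N_\ell)^c$, so that $2N_{d+1}=2^{(c+1)^d}$.

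Start $v$ at zero and increase it by $(2/m_\ell)^\gamma$ at every change of the $\ell$th digit. The total increase is at most

$$\sum_\ell N_\ell m_\ell(2/m_\ell)^\gamma\le\sum_\ell\frac1{4N_\ell}\le1 .$$

An observation draws a uniform type $\ell$ and a uniform $U\in\{1,\dots,m_\ell\}$, and has coordinates $\mathbf 1\{i_\ell=U\}-1/m_\ell$. Given $\ell$, its mean square increment from $i$ to $j$ is

$$(2/m_\ell)\,\mathbf 1\{i_\ell\ne j_\ell\}\le(v_j-v_i)^{2H},$$

so Assumption 1 holds.

Let $I_\ell$ be the value of $U$ for the leader of type $\ell$, or $1$ if there is none. At coordinate $I$ each leader contributes at least $1/2$, and the other observations have conditional mean zero. Thus $\mathbb E\mathcal M_n\ge\mathbb E\Lambda/(2n)\ge d/(4n)$ for $d\le n$. Take $d=n\wedge\lfloor\ln\log_2(2k)/\ln(c+1)\rfloor$, so that $N_{d+1}\le k$. If this $d$ is zero, then $k$ is bounded and the $n^{-1/2}$ bound suffices. QED.

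**Proof of Theorem 3.1.**

**Claim (a).** Fix $l$ and restrict both maxima to the at most $2^{l+1}$ coordinates $[i]_l$. By (A.2), this changes $\sqrt n\mathcal M_n$ in $\mathcal L_1$ by at most $K\sum_{a>l}\sqrt a\,2^{-a/2}+o(1)$. It changes the Gaussian maximum in $\mathcal L_1$ by at most the expected modulus of continuity of $\mathcal B$ on $[0,1]$ at scale $2^{-l}$.

Any subsequence has a further subsequence along which the number of retained coordinates is constant and their $v_i$ converge. By the Lindeberg central limit theorem, the two restricted maxima then have the same weak limit. They are bounded in $\mathcal L_2$, so their Wasserstein distance tends to zero. Now let $l\to\infty$.

**Claim (b).** Along a subsequence, Theorem 2.4 applies with $d=\lceil4c\sqrt n\rceil$ for some $c>0$. Take $Z=0$ for the remaining $n$. Put $x_{i,t}=(\xi_t+Z_{i,t})/2$, where the $\xi_t$ are iid random signs independent of the $Z_t$. This is a martingale of order $r$ with $v_i\in[1/4,(1+n^{-2})/4]$. Hence $\mathbb E\max_i|\mathcal B(v_i)|\to\mathbb E|G|/2$, where $G\sim N(0,1)$.

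Along the subsequence, with probability tending to one, $\sum_tZ_{1,t}=0$ and $\max_i\sum_tZ_{i,t}\ge c\sqrt n$. On that event $\sqrt n\mathcal M_n\ge\frac12\max\{|G_n|,G_n+c\}$, where $G_n=n^{-1/2}\sum_t\xi_t$. Therefore

$$\limsup_n\mathbb E\sqrt n\mathcal M_n\ge\tfrac12\mathbb E\max\{|G|,G+c\}>\tfrac12\mathbb E|G| .$$

Taking $f(u)=u$ in the definition of $\Delta_n$ completes the proof. QED.

**Table 1: Summary of results ranked by $k_n$**

| Coordinates | Worst-case order of $\mathbb E\mathcal M_n$ | Max-WLLN condition | Reference |
|---|---|---|---|
| martingale | $n^{-1/2}$ | none | Doob's inequality |
| Assumption 1, $H>1/2$ | $n^{-1/2}$ | none | Theorem 2.5.a |
| martingale of order $r\ge2$ | $n^{-1/2}+n^{-1}\log^*k_n$ | $\log^*k_n=o(n)$ | Theorem 2.5.b |
| uncorrelated increments | $n^{-1/2}+n^{-1}\log^*k_n$ | $\log^*k_n=o(n)$ | Theorem 2.5.b |
| Assumption 1, $H<1/2$ | $n^{-1/2}+n^{-1}\ln\ln(16k_n)$ | $\ln\ln(k_n)=o(n)$ | Theorem 2.5.a |
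| unrestricted | $\sqrt{\ln(2k_n)/n}$ | $\ln(k_n)=o(n)$ | classical |

Observations are independent and bounded by one, $V_n=1$, and rates are capped at one.

## References

Basu, S., Kuchibhotla, A.K., 2025. Maximal inequalities for independent random vectors. arXiv:2504.17885.

Berman, J., 1976. An example of a weak martingale. Ann. Probab. 4, 107–108.

Blanchard, M., Cohen, D., Kontorovich, A., 2024. Correlated binomial process. arXiv:2402.07058.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Chang, W., 2026a. Notes on constants for maxima of Rademacher averages. arXiv:2606.30411.

Chang, W., 2026b. Worst-case maximal inequalities for heavy-tailed random vectors. arXiv:2607.00261.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786–2819.

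Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Dedecker, J., Prieur, C., 2004. Coupling for $\tau$-dependent sequences and applications. J. Theoret. Probab. 17, 861–885.

Diehl, J., Ebrahimi-Fard, K., Tapia, N., 2020. Time-warping invariants of multidimensional time series. Acta Appl. Math. 170, 265–290.

Erdős, P., Rado, R., 1952. Combinatorial theorems on classifications of subsets of a given set. Proc. London Math. Soc. (3) 2, 417–439.

Hahn, M.G., 1977. Conditions for sample-continuity and the central limit theorem. Ann. Probab. 5, 351–360.

Hambly, B., Lyons, T., 2010. Uniqueness for the signature of a path of bounded variation and the reduced path group. Ann. of Math. 171, 109–167.

Hill, J.B., 2025. Max-laws of large numbers for weakly dependent high dimensional arrays with applications. arXiv:2505.22423.

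Jakobsen, S.K., 2015. A numbers-on-foreheads game. arXiv:1502.02849.

Magnus, W., 1935. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. Math. Ann. 111, 259–280.

Menshov, D., 1923. Sur les séries de fonctions orthogonales. Fund. Math. 4, 82–105.

Narayanan, S., 2018. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

Nelson, P.I., 1970. A class of orthogonal series related to martingales. Ann. Math. Statist. 41, 1684–1694.

Nordhaus, W.D., 1987. Forecasting efficiency: concepts and applications. Rev. Econ. Statist. 69, 667–674.

Rademacher, H., 1922. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. Math. Ann. 87, 112–138.
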